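# Parisi's Solution of a Mismatched Inference Problem with Growing Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compute the limiting pressure of a mismatched spiked Wigner model in which the hidden matrix has a diverging rank $M$, up to the order of the dimension $N$, and the statistician fits a matrix of rank $K$. For symmetric signal laws and $K=o(M)$, the limit is a Parisi-type formula that does not depend on $K$. When $M$ is proportional to $N$, this condition on $K$ is also necessary.

**Keywords:** spin glasses; Hopfield model; mismatched inference; growing rank; disorder chaos

## 1. Introduction

A statistician who uses the wrong model may end up with a posterior that is a spin glass. Camilli, Contucci and Mingione [1] showed this for a noisy matrix of fixed rank $M$ fitted by a matrix of rank one. The resulting Hamiltonian is the sum of a Sherrington–Kirkpatrick (SK) term and a Hopfield term with $M$ patterns. Their main theorem gives its pressure as a supremum of Parisi formulas, and they leave the case of high rank open.

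Here both the true rank $M$ and the assumed rank $K$ may grow with $N$. For $K=1$, we solve the model of [1] whenever $M\to\infty$ and $M/N\to\alpha\in[0,\infty)$, for centered patterns with a finite fourth moment. For $K>1$, the posterior describes $K$ spin configurations that share their couplings and repel one another. We prove that, for symmetric patterns, the same formula holds for every $K=o(M)$, and that it fails when $K$ is of order $N$. To our knowledge, no formula allowing for replica symmetry breaking was available in this problem for diverging $K$.

The case $K=1$ combines a recent theorem on non-convex spin glasses [2] with a separation of condensed patterns in the spirit of [3,4]. The main new step is the passage to growing $K$. An exponential chaos estimate, followed by a rounding argument on the hypercube, produces $K$ almost orthogonal configurations at negligible cost. Section 2 collects the spin glass results we use, and Section 3 describes the inference problem and earlier work. Section 4 contains the theorem and its proof, and Section 5 lists what remains open.

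## 2. The SK Model and Its Extensions

We need the Parisi functional for a general covariance. Let $c:[0,1]\to[0,\infty)$ be continuous and nondecreasing. Given a probability measure $\chi$ on $[0,1]$, put $\eta(t)=\chi(\{s:c(s)\le t\})$ and let $\Phi$ solve

$$\partial_t\Phi=-\tfrac12\big(\partial_y^2\Phi+\eta(t)(\partial_y\Phi)^2\big),\qquad \Phi(c(1),y)=\log\cosh y. \tag{1}$$

For an integrable random variable $h$, define

$$\mathcal P(\chi;c,h)=\log2+\mathbb E\Phi(0,h)-\frac12\int_0^1 s\,\chi([0,s])\,dc(s),\qquad \mathcal P(c,h)=\min_\chi\mathcal P(\chi;c,h). \tag{2}$$

**Theorem 1** (Parisi formula [5,6]). *Let $Z$ be an $N\times N$ matrix of i.i.d. standard Gaussians, and let $h_i$ be i.i.d. copies of $h$, independent of $Z$. With $c(s)=\mu s$,*

$$\lim_{N\to\infty}\frac1N\mathbb E\log\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\sqrt{\tfrac{\mu}{2N}}\,\sigma\cdot Z\sigma+\sum_ih_i\sigma_i\Big)=\mathcal P(c,h).$$

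The functional has a martingale form. Let $h$ take finitely many values, let $B$ be an independent Brownian motion, and fix $T\ge c(1)$. Write $\mathsf I$ for the convex conjugate of $\log\cosh$, and $\Gamma(p)=\int_0^pc(s)\,ds$. For a $[-1,1]$-valued martingale $m$ in the filtration of $(h,B)$, set

$$J(m,p)=\log2+\mathbb E\big[(h+B_T)m_T-\mathsf I(m_T)\big]+\frac12\int_{c(p)}^T\mathbb Em_t^2\,dt-\frac T2+\frac{\Gamma(1)-\Gamma(p)+pc(p)}2 .$$

By the Auffinger–Chen representation [7], $\Phi(0,y)+(T-c(1))/2$ is the maximum over adapted $|m|\le1$ of

$$\mathbb E\Big[\log\cosh X-\frac12\int_0^T\eta(t) m_t^2\,dt\Big],\qquad X=y+B_T+\int_0^T\eta(t) m_t\,dt.$$

The maximizer is a martingale with $m_T=\tanh X$. It depends continuously in $L^2$ on $\eta\in L^1$, because $\partial_y\Phi$ is Lipschitz in $y$ and in $\eta$. Now use $\log\cosh X\ge m_TX-\mathsf I(m_T)$, with equality at the maximizer, and $\Gamma(1)-\Gamma(p)+pc(p)=c(1)-\int_p^1s\,dc(s)$. This gives

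$$\mathcal P(\chi;c,h)=\max_m\int J(m,p)\,\chi(dp). \tag{3}$$

Since $|\partial_y\Phi|\le1$, it follows that for all integrable fields

$$|\mathcal P(c,h)-\mathcal P(\tilde c,\tilde h)|\le\|c-\tilde c\|_\infty+\mathbb E|h-\tilde h|. \tag{4}$$

The next statement is Mourrat's un-inverted formula [8]. We include the argument because $c$ is general here.

**Lemma 1.** *If $h$ takes finitely many values, then $\mathcal P(c,h)=\max_m\min_{p\in[0,1]}J(m,p)$.*

**Proof.** The inequality $\ge$ follows from (3). Let $\chi$ be a minimizer, fix $p$, and let $m^\delta$ be optimal for $(1-\delta)\chi+\delta\,\delta_p$. By (3),

$$\mathcal P(c,h)\le(1-\delta)\mathcal P(c,h)+\delta J(m^\delta,p).$$

Letting $\delta\downarrow0$ gives $J(m^0,p)\ge\mathcal P(c,h)$ for every $p$. ∎

Our main external input concerns models with finitely many species. Species $s$ has $N_s$ spins, with $N_s/N\to\pi_s>0$, and each of them has a finite nonzero reference measure $P_s$ on $[-L_s,L_s]$. Let $P$ be the product of these measures. Let $R_s(\sigma,\sigma')$ be $N^{-1}$ times the scalar product over species $s$. Let $\mathcal H$ be a centered Gaussian field with covariance $N\Lambda(R(\sigma,\sigma'))$, where $\Lambda$ is a polynomial with nonnegative coefficients and $\Lambda(0)=0$.

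Fix $T_s\ge\partial_s\Lambda((\pi_{s'}L_{s'}^2)_{s'})$, and let $\ell_s^*$ be the convex conjugate of

$$\ell_s(y)=\log\int e^{y\sigma-T_s\sigma^2/2}\,dP_s(\sigma).$$

For a $[-L_s,L_s]$-valued martingale $m^s$ in the filtration of $B$, put

$$\theta_s(t)=\int_0^t\mathbb E(m_v^s)^2\,dv,\qquad\theta_s^*(z)=\max_{0\le t\le T_s}\{tz-\theta_s(t)\}.$$

**Theorem 2** (Boursier, Chen, Ho, Issa and Mourrat [2, Theorem 1.2]). *The quantity $\frac1N\mathbb E\log\int e^{\mathcal H(\sigma)-N\Lambda(R(\sigma,\sigma))/2}\,dP(\sigma)$ converges to*

$$\max_{(m^s)}\ \min_{z_s\in[0,L_s^2]}\Big\{\sum_s\pi_s\Big(\mathbb E\big[B_{T_s}m^s_{T_s}-\ell_s^*(m^s_{T_s})\big]+\frac{\theta_s(T_s)+\theta_s^*(z_s)}2\Big)-\frac12\Lambda\big((\pi_sz_s)_s\big)\Big\}. \tag{5}$$

This is the case $t=1/2$, $q=0$ of the cited theorem, with the opposite sign convention. We have rescaled time, the spins, the masses of the $P_s$ and the system size.

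## 3. Mismatched Inference with Growing Ranks

### 3.1. The Posterior

Let $\Xi$ be an $N\times M$ matrix with i.i.d. entries of law $P_\xi$. Its columns $\xi^{(1)},\dots,\xi^{(M)}$ are the *patterns*. The observation is

$$Y=\sqrt{\tfrac{\mu_*}{2N}}\,\Xi\Xi^{\mathsf T}+Z.$$

The statistician believes that the signal-to-noise ratio is $\mu$, and that the signal consists of $K$ uniform vectors $\sigma^1,\dots,\sigma^K\in\{-1,1\}^N$. Up to a constant, the logarithm of their posterior is

$$\sum_{a\le K}\Big(\sqrt{\tfrac\mu{2N}}\,\sigma^a\cdot Z\sigma^a+\frac{\sqrt{\mu\mu_*}}{2N}|\Xi^{\mathsf T}\sigma^a|^2\Big)-\frac\mu{4N}\sum_{a\ne b}(\sigma^a\cdot\sigma^b)^2. \tag{6}$$

The first sum is of order $NK$, while the second can be of order $NK^2$. Vanishing overlaps therefore do not suffice to decouple the $K$ vectors. Their mean square must be $o(1/K)$.

### 3.2. Earlier Results

For fixed ranks, the mismatched problem and related models with Mattis interactions were solved in [1,9–12]. In the Bayes-optimal setting, where replica symmetry holds, Pourkamali, Barbier and Macris [13] proposed that the rank-one formula persists at sublinear rank. Barbier, Ko and Rahman [14] proved this for slowly growing ranks.

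At extensive rank, the known results correspond to $K=1$. For the pure Hopfield model, a formula for Gaussian patterns was announced in [15]. For Rademacher patterns, Barra and Durante [4] proved that the limit exists, and Ali, Boursier, Chen, Ho, Issa and Mourrat [3] identified it. Gaussian patterns with an added SK term give an orthogonally invariant coupling matrix, which is the setting of [16].

## 4. The Model

Assume $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<\infty$. The variance is only a normalization. Centering is needed, since otherwise the pressure at $K=1$ diverges with $M$.

Fix $\mu,\gamma\ge0$, $\nu>0$ and $\lambda\in\mathbb R^d$. For $Kd\le M$ and $X=(\sigma^1,\dots,\sigma^K)\in\{-1,1\}^{N\times K}$, define

$$-H_N(X)=\sum_{a\le K}\Big(\sqrt{\tfrac\mu{2N}}\,\sigma^a\cdot Z\sigma^a+\frac\nu{2N}|\Xi^{\mathsf T}\sigma^a|^2+\sum_{j\le d}\lambda_j\,\xi^{((a-1)d+j)}\cdot\sigma^a\Big)-V(X),$$

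$$V(X)=\frac\gamma{4N}\sum_{a\neq b}(\sigma^a\cdot\sigma^b)^2,\qquad\bar p_N=\frac1{NK}\mathbb E\log\sum_Xe^{-H_N(X)}.$$

This family contains the following models:

- $K=1$ with $M$ fixed is the model of [1].
- $K=1$, $\mu=0$ and $\lambda=0$ is the Hopfield model.
- $\gamma=\mu$, $\nu=\sqrt{\mu\mu_*}$ and $\lambda=0$ is the posterior (6).

We write $\|\cdot\|$ for the operator norm and $C$ for constants independent of $N$ and $K$. We shall use Talagrand's inequality [17]: a convex $b$-Lipschitz function $F$ of independent, uniformly bounded variables satisfies $\mathbb P(|F-\mathbb EF|>t)\le Ce^{-t^2/(Cb^2)}$. We also need a norm estimate.

**Lemma 2.** *If an $N\times M$ matrix $A$ has i.i.d. centered entries, then $\mathbb E\|A\|^2\le C(N+M)(\mathbb EA_{11}^4)^{1/2}$.*

**Proof.** Latała's theorem [18] gives this bound for $(\mathbb E\|A\|)^2$. Let $A'$ be an independent copy of $A$. The norm is convex and 1-Lipschitz, so the one-sided Efron–Stein inequality gives

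$$\operatorname{Var}\|A\|\le\mathbb E\max_{i,k}(A_{ik}-A'_{ik})^2\le C(NM\,\mathbb EA_{11}^4)^{1/2}.\qquad ∎$$

Let $\mathcal R$ be the set of absolutely continuous nondecreasing functions $r:[0,1]\to[0,\infty)$. Extend $\lambda$ by zeros. For $r\in\mathcal R$ and a finitely supported real sequence $x$, put

$$c_r(s)=\mu s+\alpha\nu r(s),\qquad\mathcal S(r)=\int_0^1\sqrt{\nu r'(s)}\,ds-\frac{r(1)}2,\qquad h(x)=\sum_k(\lambda_k+\nu x_k)\xi_k,$$

where the $\xi_k$ are i.i.d. with law $P_\xi$.

**Theorem 3** (Variational solution for growing ranks). *Let $M\to\infty$ and $M/N\to\alpha\in[0,\infty)$. Define*

$$p=\sup_{x,\;r\in\mathcal R}\varphi(x,r),\qquad\varphi(x,r)=-\frac{\nu|x|^2}2+\alpha\,\mathcal S(r)+\mathcal P\big(c_r,h(x)\big). \tag{7}$$

*(i) If $K=1$, or if $P_\xi$ is symmetric and $K=o(M)$, then $\lim_N\bar p_N=p$.*

*(ii) If $\gamma>0$, $\lambda=0$ and $\liminf_N K/N>0$, then $\limsup_N\bar p_N<p$. This also holds along subsequences.*

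*In particular, for the posterior (6) with $\mu,\mu_*,\alpha>0$ and symmetric $P_\xi$, one has $\bar p_N\to p$ if and only if $K=o(N)$.*

At $\alpha=0$ the function $r$ drops out, and $\varphi$ is the functional of [1, Theorem 2]. At $\alpha>0$, the non-condensed patterns act as an additional Gaussian spin glass, whose covariance is selected by $r$.

**Reduction to bounded disorder.** Replace $\xi$ and the entries $z$ of $Z$ by truncations $\tilde\xi,\tilde z$, recentered and normalized to unit variance. This preserves symmetry. By Lemma 2, $\bar p_N$ changes by at most $C(\|\xi-\tilde\xi\|_{L^4}+\|z-\tilde z\|_{L^4})$, uniformly in $K$.

By (4), $\varphi(x,r)\le\varphi(0,r)+\nu|x|-\nu|x|^2/2$, so the supremum in (7) can be restricted to $|x|\le2$. Hence $p$ changes by at most $C\|\xi-\tilde\xi\|_{L^2}$. Until the proof of (ii), we may therefore assume that the entries of $Z$ and $\Xi$ are bounded, centered and of unit variance, and that those of $Z$ are symmetric.

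Both bounds in (i) go through an auxiliary model. For $L\ge1$ and a standard Gaussian $g$, let

$$u_L(y)=\log\int_{-L}^Le^{y\tau-\tau^2/2}\frac{d\tau}{\sqrt{2\pi}}=\frac{y^2}2+\log\mathbb P(|y+g|\le L),\qquad\epsilon_L=-\log\mathbb P(|g|\le L/2).$$

The function $u_L$ is even and convex, and it satisfies

$$-\epsilon_L\le u_L(y)\le\frac{y^2}2,\qquad|u_L'(y)|\le\min(|y|,L),\qquad\frac{y^2}2\le u_L(y)+\epsilon_L\ \text{ if }|y|\le\frac L2. \tag{8}$$

Let $\mathbf h$ have i.i.d. coordinates distributed as $h$, independent of $(Z,\Xi)$. With $y_k(\sigma)=\sqrt{\nu/N}\,\xi^{(k)}\cdot\sigma$, define

$$\mathcal E(\sigma)=\sqrt{\tfrac\mu{2N}}\,\sigma\cdot Z\sigma+\sum_{k\le M}u_L(y_k(\sigma))+\mathbf h\cdot\sigma,\qquad f^L_{N,M}(h)=\frac1N\mathbb E\log\sum_\sigma e^{\mathcal E(\sigma)}. \tag{9}$$

Writing out the integrals in $u_L$ gives a model for $\mathsf s=(\sigma,\tau)$, with Gaussian reference weight on $\tau\in[-L,L]^M$. Its exponent is

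$$\frac1{\sqrt N}\sum_b\omega_bA_b(\mathsf s)+\mathbf h\cdot\sigma. \tag{10}$$

Here $\omega=(\omega_b)$ lists the $O(N^2)$ entries of $Z$ and $\Xi$. The bounded functions $A_b$ are $\sqrt{\mu/2}\,\sigma_i\sigma_j$ and $\sqrt\nu\,\sigma_i\tau_k$, respectively.

**Proposition 1** (The auxiliary pressure). *If $M/N\to\alpha$ and $\mathbb E|h|<\infty$, then $f^L_{N,M}(h)$ converges to a limit $f^L(h)$. Moreover,*

$$f^L(h)\le f(h):=\sup_{r\in\mathcal R}\{\alpha\mathcal S(r)+\mathcal P(c_r,h)\},\qquad\lim_{L\to\infty}f^L(h)=f(h).$$

**Proof.** Both $f^L_{N,M}$ and $f$ are 1-Lipschitz in the law of $h$ for the Wasserstein distance $W_1$. We may thus assume that $h$ takes finitely many values. The third derivatives of the log-partition function in $\omega_b$ are $O(N^{-3/2})$. By Lindeberg's replacement argument, as in [19], making $\omega$ Gaussian changes $f^L_{N,M}$ by $O(N^{-1/2})$.

If $\alpha=0$, then $|\sum_ku_L(y_k)|\le M\epsilon_L+L\sqrt{\nu M}\,\|\Xi\|$. This bound has expectation $o(N)$, so Theorem 1 gives the claim.

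Let $\alpha>0$. Conditionally on $\mathbf h$, we apply Theorem 2 with the following species.

- For each value $y$ of $h$, there is an Ising species with $\pi_y=\mathbb P(h=y)$, weights $e^{y\sigma}$, and horizon $T=\mu+\alpha\nu L^2$.
- The variables $\tau$ form a species of proportion $\alpha$, with measure $(2\pi)^{-1/2}e^{(\nu-1)\tau^2/2}d\tau$ on $[-L,L]$ and horizon $\nu$. Its function $\ell$ is $u_L$. We call its martingale $\hat m$ and write $\hat\theta$ for the associated function.

The covariance is $\Lambda=\mu q^2/2+\nu q\hat q$, where $q=\sigma\cdot\sigma'/N$ and $\hat q=\tau\cdot\tau'/N$. The term subtracted in Theorem 2 is $N\mu/4+\nu|\tau|^2/2$. Hence $f^L(h)$ exists and equals (5) plus $\mu/4$.

Fix $\hat m$ and set $r(s)=\mathbb E\hat m_{\nu s}^2$. By martingale representation, $r\in\mathcal R$. Write $\bar z=\sum_y\pi_yz_y$. Since $\hat\theta$ is convex with slopes in $[0,L^2]$,

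$$\min_{\hat z\in[0,L^2]}\{\hat\theta^*(\hat z)-\nu\bar z\hat z\}=-\hat\theta(\nu\bar z).$$

After this minimization, the terms containing $\hat\theta$, $\Lambda$ and $\mu/4$ add up to $(\Gamma(1)-\Gamma(\bar z))/2$, where

$$\Gamma(z)=\frac{\mu z^2}2+\alpha\hat\theta(\nu z)=\int_0^zc_r(s)\,ds.$$

By convexity, $-\Gamma(\bar z)=\min_{s\in[0,1]}\{-\Gamma(s)-c_r(s)(\bar z-s)\}$. Also $\min_{z_y}\{\theta_y^*(z_y)-c_r(s)z_y\}=-\theta_y(c_r(s))$, because $c_r(s)\le T$. Together with the Ising terms, we are left with $\min_sJ(m,s)$ for $c=c_r$. Lemma 1 then yields

$$f^L(h)=\max_{\hat m}\Big\{\alpha\,\mathbb E\big[B_\nu\hat m_\nu-u_L^*(\hat m_\nu)\big]+\mathcal P(c_r,h)\Big\}. \tag{11}$$

By (8), $u_L^*(w)\ge w^2/2$. If $d\hat m=\phi\,dB$, then

$$\mathbb EB_\nu\hat m_\nu=\int_0^\nu\mathbb E\phi_t\,dt\le\int_0^1\sqrt{\nu r'(s)}\,ds.$$

This proves $f^L\le f$.

Conversely, given $r\in\mathcal R$, let $W=\sqrt{r(0)}+\int_0^\nu\sqrt{r'(t/\nu)/\nu}\,dB_t$. Take for $\hat m$ the martingale whose terminal value is $W$ clipped to $[-R,R]$. As $L\to\infty$, $u_L^*(w)\to w^2/2$ uniformly on $[-R,R]$. As $R\to\infty$, $\hat m_\nu\to W$ in $L^2$, so $\mathbb E\hat m_{\nu s}^2\to r(s)$ uniformly. By (4) and (11), $\liminf_Lf^L(h)\ge\alpha\mathcal S(r)+\mathcal P(c_r,h)$. ∎

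We now turn to the estimate that allows $K$ to grow. A *$\rho$-copy* of $\omega$ keeps each entry with probability $\rho$ and resamples it otherwise, independently over entries. Consider the Gibbs law of $\sigma$ in the model (9), built from a $\rho$-copy of $\omega$ and a field $\mathbf h$. Let $\bar G_\omega$ be its average over the copy and the field, with $\omega$ fixed.

**Proposition 2** (No preferred direction). *Suppose that $\omega_b$ and $h$ are symmetric and $M=O(N)$. For all $L\ge1$ and $\rho,\varepsilon\in(0,1)$, there is $\kappa>0$ such that, for large $N$,*

$$\mathbb E\sup_{w\in[-1,1]^N}\bar G_\omega(\sigma\cdot w\ge\varepsilon N)\le e^{-\kappa N}.$$

The proof follows Chatterjee's approach to disorder chaos [20], which combines Latała's argument [21, Section 1.4] with a positivity property. We apply it to overlap moments of order proportional to $N$.

**Proof.** Take two systems (10) with independent fields. Independently for each $b$, let $\omega_b^1,\omega_b^2$ be equal with probability $t$ and independent otherwise. Write $\mathbb E_t$ for the expectation and $\langle\cdot\rangle$ for the product Gibbs average. Let $\mathsf s^1,\mathsf s^3$ be replicas of the first system and $\mathsf s^2,\mathsf s^4$ replicas of the second. Put $D_{ij}=q_{ij}^2+\hat q_{ij}^2$, where $q_{ij}=\sigma^i\cdot\sigma^j/N$ and $\hat q_{ij}=\tau^i\cdot\tau^j/N$. With $C_0=(\mu+\nu)/2$,

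$$\Big|\frac1N\sum_bA_b(\mathsf s^i)A_b(\mathsf s^j)\Big|=N\Big|\frac\mu2q_{ij}^2+\nu q_{ij}\hat q_{ij}\Big|\le C_0ND_{ij}. \tag{12}$$

*Step 1: small $t$.* At $t=0$, the configurations $\mathsf s^1,\mathsf s^2$ are independent under $\mathbb E_0\langle\cdot\rangle$. By symmetry of the disorder, their laws are invariant under flipping any single coordinate. Hoeffding's inequality gives $\kappa_0>0$ with $\mathbb E_0\langle e^{\kappa_0ND_{12}}\rangle\le2$.

For $\beta\ge0$, let $F=\langle e^{\beta ND_{12}}\rangle$. Write $F_b(y,y')$ for its value when $(\omega_b^1,\omega_b^2)$ is set to $(y,y')$. If $y,y'$ are independent copies of $\omega_b$, then

$$\frac d{dt}\mathbb E_tF=\sum_b\mathbb E_t\big[F_b(y,y)-F_b(y,y')\big].$$

The integrand in $F$ is positive and $A_b$ is bounded. Hence every third derivative of $F_b$ is bounded by $CN^{-3/2}F$ on bounded sets, with $C$ independent of $\beta$. In a second-order Taylor expansion, only the mixed term survives the difference. Thus the $b$-th summand equals

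$$\mathbb E_t\,\partial_{\omega_b^1}\partial_{\omega_b^2}F+O(N^{-3/2})\,\mathbb E_tF,$$

where

$$\partial_{\omega_b^1}\partial_{\omega_b^2}F=\frac1N\Big\langle e^{\beta ND_{12}}\big(A_b(\mathsf s^1)-A_b(\mathsf s^3)\big)\big(A_b(\mathsf s^2)-A_b(\mathsf s^4)\big)\Big\rangle .$$

The variables $D_{12},D_{14},D_{32},D_{34}$ have the same law. By (12) and the rearrangement inequality,

$$\frac d{dt}\mathbb E_tF\le4C_0N\,\mathbb E_t\langle D_{12}e^{\beta ND_{12}}\rangle+C\sqrt N\,\mathbb E_tF.$$

Choosing $\beta=\kappa_0-4C_0t$ cancels the first term. At $t_0=\min\{1/2,\kappa_0/(8C_0)\}$, we obtain $\mathbb E_{t_0}\langle e^{\kappa_0ND_{12}/2}\rangle\le2e^{C\sqrt N}$. Therefore, for every integer $k\ge1$, the moment $\psi(t)=\mathbb E_t\langle q_{12}^{2k}\rangle$ satisfies

$$\psi(t_0)\le2e^{C\sqrt N}\Big(\frac{2k}{\kappa_0N}\Big)^k. \tag{13}$$

*Step 2: all $t<1$.* We have $\psi(t)=\mathbb E_t[\mathsf Y(\omega^1)\cdot\mathsf Y(\omega^2)]$, where $\mathsf Y(\omega)=N^{-k}\mathbb E_{\mathbf h}\langle\sigma^{\otimes2k}\rangle$. The Hoeffding decomposition of $\mathsf Y$ gives $\psi(t)=\sum_ja_jt^j$, with $a_j\ge0$ and $\sum_ja_j\le1$. Choose $\vartheta\in(0,1]$ with $\rho^2\le t_0^\vartheta$. Hölder's inequality gives $\psi(\rho^2)\le\psi(t_0)^\vartheta$.

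*Step 3: directions.* Two conditionally independent $\rho$-copies of $\omega$ form a pair with $t=\rho^2$. Hence $\bar{\mathsf Y}=N^{-k}\int\sigma^{\otimes2k}\,d\bar G_\omega$ satisfies $\mathbb E|\bar{\mathsf Y}|^2=\psi(\rho^2)$. For every $w\in[-1,1]^N$,

$$\bar G_\omega(\sigma\cdot w\ge\varepsilon N)\le\varepsilon^{-2k}N^{-k}\,\bar{\mathsf Y}\cdot w^{\otimes2k}\le\varepsilon^{-2k}|\bar{\mathsf Y}|.$$

Take $k=\lfloor\kappa_1N\rfloor$, with $\kappa_1>0$ so small that $(2\kappa_1/\kappa_0)^{\vartheta/2}\le\varepsilon^2/e$. By (13), the expected supremum is at most $2e^{-k+C\sqrt N}$. ∎

**Proof of Theorem 3.** We prove the upper bound, then the lower bound, and finally (ii).

*Upper bound.* Dropping $V\ge0$ factorizes the partition function. Each factor has the law of the partition function at $K=1$, so it suffices to treat that case.

By Lemma 2 and Talagrand's inequality, there is $C_1\ge1$ such that $\Omega=\{\|\Xi\|\le C_1\sqrt N\}$ fails with exponentially small probability. All logarithms below are polynomially bounded in $N$, so $\Omega^c$ contributes $o(1)$.

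On $\Omega$, we have $\sum_ky_k(\sigma)^2\le\nu C_1^2N$. Put $n=\min\{M,\,d+\lfloor4\nu C_1^2N/L^2\rfloor\}$. For each $\sigma$, some set $S\supset\{1,\dots,d\}$ of size $n$ contains every $k$ with $|y_k(\sigma)|>L/2$.

The vector $(\xi^{(k)}\cdot\sigma/N)_{k\in S}$ has norm at most $C_1$. It is therefore within $1/L$ of a point $x$ in a fixed net of that ball, of size at most $(3C_1L)^n$. Extend $x$ by zeros. By (8),

$$\sum_k\frac{y_k^2}2\le\nu\,\sigma\cdot\Xi x-\frac{N\nu|x|^2}2+\sum_{k\notin S}u_L(y_k)+\frac{N\nu}{2L^2}+M\epsilon_L.$$

For large $N$, there are at most $e^{\delta_LN}$ pairs $(S,x)$, where $\delta_L\to0$ as $L\to\infty$. Thus, on $\Omega$,

$$\log\sum_\sigma e^{-H_N(\sigma)}\le\max_{(S,x)}F_{S,x}+N\Big(\delta_L+\frac\nu{2L^2}\Big)+M\epsilon_L, \tag{14}$$

where

$$F_{S,x}=-\frac{N\nu|x|^2}2+\log\sum_\sigma\exp\Big(\sqrt{\tfrac\mu{2N}}\,\sigma\cdot Z\sigma+\sum_{k\notin S}u_L(y_k)+\sigma\cdot\Xi(\lambda+\nu x)\Big).$$

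The function $F_{S,x}$ is convex in $(Z,\Xi)$. Since $|u_L'(y)|\le|y|$, its gradient on $\Omega$ has norm at most $C\sqrt N$, with $C$ independent of $L$. The supremum of its tangent planes at points of $\Omega$ is convex and $C\sqrt N$-Lipschitz. It lies below $F_{S,x}$ and agrees with it on $\Omega$. Talagrand's inequality for these extensions, with a union bound, gives

$$\mathbb E\Big[\mathbf 1_\Omega\max_{(S,x)}F_{S,x}\Big]\le\max_{(S,x)}\mathbb EF_{S,x}+CN\sqrt{\delta_L}+o(N). \tag{15}$$

The field $\Xi(\lambda+\nu x)$ has i.i.d. coordinates distributed as $h(x)$, and it is independent of the patterns outside $S$. Adding $n$ fresh patterns and using $u_L\ge-\epsilon_L$, we get

$$\frac1N\mathbb EF_{S,x}\le-\frac{\nu|x|^2}2+f^L_{N,M}(h(x))+C\epsilon_L.$$

The laws of $h(x)$ with $|x|\le C_1$ have bounded second moments, so they lie in a $W_1$-compact set. The functions $f^L_{N,M}$ are 1-Lipschitz, so they converge uniformly there. By Proposition 1, the right side is at most $p+C\epsilon_L+o(1)$. Insert this in (14) and (15), and let $N\to\infty$ and then $L\to\infty$. This proves $\limsup_N\bar p_N\le p$.

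*Lower bound.* Fix $L$ and $x\in\mathbb R^{d'}$, with $d'\ge d$. For large $N$, we have $Kd'\le M$. Assign to each $a\le K$ its own set of $d'$ *private* patterns, beginning with the $d$ patterns in its external field. Call the other $M'=M-Kd'$ patterns *common*. Since $K=o(N)$, we have $M'/N\to\alpha$.

In the energy of $\sigma^a$, we bound $y_k^2/2$ from below as follows:

- by $\nu x_j\,\xi^{(k)}\cdot\sigma^a-N\nu x_j^2/2$, if $k$ is the $j$-th private pattern of $a$;
- by $u_L(y_k)$, if $k$ is common;
- by $0$ otherwise.

This gives

$$-H_N(X)\ge\sum_{a\le K}\mathcal E_a(\sigma^a)-\frac{NK\nu|x|^2}2-V(X). \tag{16}$$

Each $\mathcal E_a$ has the form (9). They share the disorder $\omega$, which consists of $Z$ and the common patterns. Their fields $\mathbf h^a$ are independent of one another and of $\omega$, with coordinates distributed as $h(x)$.

If $K=1$, then $V=0$ and Proposition 1 finishes the proof. For $K>1$, we need to control $V$.

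**Lemma 3** (Orthogonalization on the hypercube). *Let $K\le N$, and let $v^1,\dots,v^n\in\{-1,1\}^N$ with $n\le K$. There is a set $\mathcal W\subset\{-1,0,1\}^N$ of size at most $(eN/K)^{2K}$ with the following property. If $\sigma\in\{-1,1\}^N$ satisfies $\sigma\cdot w\le\varepsilon N$ for all $w\in\mathcal W$, then some $\hat\sigma\in\{-1,1\}^N$ differs from $\sigma$ in at most $\varepsilon N$ coordinates and satisfies*

$$\sum_{b\le n}(\hat\sigma\cdot v^b)^2\le3KN.$$

**Proof of Lemma 3.** Let $U$ be the span of the $v^b$. For $v\in U$, put $w(v)_i=\operatorname{sign}(v_i)\mathbf 1_{|v_i|>1}$, and let $\mathcal W=w(U)$. The sets $\{i:v_i>1\}$, for $v\in U$, form a class of VC dimension at most $K$. The Sauer–Shelah lemma, applied to the positive and negative parts of $w(v)$, gives the bound on $|\mathcal W|$.

The vector $\bar v=\int_0^1w(v/t)\,dt$ is $v$ clipped to $[-1,1]^N$. Hence, for all $v\in U$,

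$$\|\sigma-v\|_1\ge\|\sigma-\bar v\|_1=N-\sigma\cdot\bar v\ge(1-\varepsilon)N.$$

By $\ell^1$–$\ell^\infty$ duality, there is $y\in[-1,1]^N\cap U^\perp$ with $\sigma\cdot y\ge(1-\varepsilon)N$. Draw independent signs $\hat\sigma_i$ with means $y_i$. The expected number of disagreements with $\sigma$ is at most $\varepsilon N/2$. Since $y\cdot v^b=0$, we also have $\mathbb E(\hat\sigma\cdot v^b)^2\le N$. By Markov's inequality, both conclusions hold with probability at least $1/6$. ∎

We use the lemma to define a deterministic map $X\mapsto\hat X$, one column at a time. Given $\hat\sigma^1,\dots,\hat\sigma^{a-1}$, let $\mathcal W_a$ be the associated set. If $\sigma^a$ satisfies the hypothesis of the lemma, take $\hat\sigma^a$ from its conclusion. Otherwise, say that step $a$ *fails* and put $\hat\sigma^a=\sigma^a$. Each point has at most $(e/\varepsilon)^{\varepsilon NK}$ preimages, and

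$$V(\hat X)\le\tfrac32\gamma K^2+\gamma NK^2\,\mathbf 1\{\text{some step fails}\}. \tag{17}$$

Let $\omega^1,\dots,\omega^K$ be conditionally independent $\rho$-copies of $\omega$. Let $\tilde{\mathcal E}_a$ be $\mathcal E_a$ with $\omega$ replaced by $\omega^a$. Define $\Delta_a$ as the maximum of $\tilde{\mathcal E}_a(\sigma)-\mathcal E_a(\hat\sigma)$ over pairs that differ in at most $\varepsilon N$ coordinates.

Such pairs satisfy $|\sigma-\hat\sigma|\le2\sqrt{\varepsilon N}$. The entries of $\omega-\omega^a$ are independent and centered, with fourth moments at most $C(1-\rho)$. Since $|u_L'|\le L$, Lemma 2 gives

$$\mathbb E\Delta_a\le C_{L,x}N\big(\sqrt\varepsilon+(1-\rho)^{1/4}\big). \tag{18}$$

Write $\langle\cdot\rangle$ for the product of the Gibbs measures of $\tilde{\mathcal E}_1,\dots,\tilde{\mathcal E}_K$. Counting preimages and applying Jensen's inequality, we obtain

$$\log\sum_Xe^{\sum_a\mathcal E_a(\sigma^a)-V(X)}\ge\sum_a\Big(\log\sum_\sigma e^{\tilde{\mathcal E}_a(\sigma)}-\Delta_a\Big)-NK\varepsilon\log\frac e\varepsilon-\langle V(\hat X)\rangle. \tag{19}$$

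Under $\mathbb E\langle\cdot\rangle$, and conditionally on $\omega$, the columns $\sigma^a$ are i.i.d. with law $\bar G_\omega$. The set $\mathcal W_a$ depends only on the earlier columns. Since $P_\xi$ is symmetric, Proposition 2 applies, and the probability that some step fails is at most

$$K(eN/K)^{2K}e^{-\kappa N}.$$

This is exponentially small because $K=o(N)$. By (17), $\mathbb E\langle V(\hat X)\rangle=o(NK)$.

Combining (16), (18) and (19) gives

$$\liminf_N\bar p_N\ge-\frac{\nu|x|^2}2+f^L(h(x))-C_{L,x}\big(\sqrt\varepsilon+(1-\rho)^{1/4}\big)-\varepsilon\log\frac e\varepsilon.$$

Let $\varepsilon\to0$ and $\rho\to1$, then let $L\to\infty$, and take the supremum over $x$. This proves (i).

*Proof of (ii).* We return to the original disorder. Suppose $K\ge\delta N$ with $\delta\in(0,1]$, and let $n=\lfloor\delta N/2\rfloor$. Below, $\kappa$ denotes positive constants independent of $N$ and $K$.

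Since $\lambda=0$, the partition function is the $K$-th power of the one at $K=1$, multiplied by $\langle e^{-V}\rangle\le1$. The bracket now refers to i.i.d. samples from the Gibbs measure at $K=1$. By Lemma 2, with probability at least $1/2$, this measure is proportional to $e^{\sigma\cdot A\sigma/2}$ for a symmetric matrix with $I\preceq A\preceq CI$. Here we have added a multiple of the identity, which does not change the measure.

We claim that, on this event, every orthogonal projection $\Pi$ of rank at least $n/2$ satisfies

$$\langle e^{-\gamma|\Pi\sigma|^2/4}\rangle\le e^{-\kappa N}. \tag{20}$$

To see this, let $y=A\sigma+A^{1/2}\mathbf g$, with $\mathbf g$ a standard Gaussian vector. Given $y$, the spins are independent with means $\tanh y_i$. Except with probability $e^{-N}$, we have $|y|^2\le CN$, and then at most $n/4$ coordinates satisfy $y_i^2>4CN/n$. For such $y$,

$$\mathbb E\big[|\Pi\sigma|^2\,\big|\,y\big]\ge\sum_i\Pi_{ii}\cosh^{-2}y_i\ge\kappa N.$$

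Talagrand's inequality for the convex 1-Lipschitz function $|\Pi\sigma|$ now gives (20).

Consider a block of $2n$ columns, and let $X'$ consist of its first $n$ columns. If at least $n/2$ eigenvalues of $X'^{\mathsf T}X'/N$ are below $1/2$, the block contributes at least $\gamma Nn/32$ to $V$. Otherwise, $X'X'^{\mathsf T}\succeq(N/2)\Pi$ for a projection $\Pi$ of rank at least $n/2$. The block then contributes at least $\frac\gamma4\sum_{a=n+1}^{2n}|\Pi\sigma^a|^2$, and (20) applies to each of these columns.

In both cases, the block gives a factor at most $e^{-\kappa Nn}$. There are at least $K/(4n)$ disjoint blocks, and the terms of $V$ between blocks are nonnegative. Hence $\langle e^{-V}\rangle\le e^{-\kappa NK/4}$ with probability at least $1/2$. Together with (i) at $K=1$, this proves (ii). ∎

The same arguments cover two further ranges of $K$. The first includes the statistician who knows the rank but not the signal-to-noise ratio.

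**Corollary 1.** *Let $\lambda=0$, $K=o(N)$ and $M/N\to\alpha$.*

*(a) If $P_\xi$ is Rademacher and $K\le M$, then*

$$\lim_N\bar p_N=\sup_{x\ge0,\ r\in\mathcal R}\Big\{-\frac{\nu x^2}2+\alpha\mathcal S(r)+\mathcal P(c_r,\nu x)\Big\}.$$

*(b) If $\gamma>0$ and $M=o(K)$, then $\bar p_N$ converges to the zero-field SK pressure at inverse temperature $\sqrt\mu$.*

**Proof.** (a) The function $\Phi(0,\cdot)$ is even, and $t\mapsto\Phi(0,\sqrt t)$ is concave [3, Section 2]. Jensen's inequality gives $\mathcal P(c,h(x))\le\mathcal P(c,\nu|x|)$, with equality when $x$ has a single nonzero coordinate. The lower bound is therefore needed only for $d'=1$, which requires only $K\le M$ and $K=o(N)$. The upper bound is unchanged.

(b) Reduce to bounded disorder as before. For the lower bound, discard the Hopfield term and repeat the argument with no patterns and $h=0$. For the upper bound, let $t_1\ge\dots\ge t_K$ be the eigenvalues of $X^{\mathsf T}X/N$. On $\Omega$,

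$$\frac\nu{2N}\|\Xi^{\mathsf T}X\|_F^2-V(X)\le N\sum_{j\le M}\Big(\frac{\nu C_1^2}2t_j-\frac\gamma4(t_j-1)^2\Big)\le CNM=o(NK).$$

The remaining Hamiltonian is a sum of $K$ SK terms. ∎

## 5. Conclusions and Perspectives

The Parisi description found in [1] extends to hidden matrices of extensive rank, with one additional order parameter $r$. For symmetric signals, it also describes a statistician who fits $o(M)$ vectors at once. At extensive hidden rank, this is exactly the range in which the formula holds.

Three cases remain open. The first is $K$ comparable to $M=o(N)$, beyond Corollary 1(a), where the fitted vectors may have to share patterns. The second is an asymmetric signal law with $K>1$, where a common magnetization can invalidate Proposition 2. The third is $K$ proportional to $N$. There, Theorem 3(ii) shows that (7) is strictly too large, but we do not identify the limit.
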